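# Adaptive Homodyne Detection Attains the Optimal Accuracy Scaling for Continuous-Variable Distributed Inner-Product Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed inner-product estimation, two platforms estimate $\operatorname{Tr}(\rho\sigma)$ from local measurements and classical messages. For energy-constrained bosonic states, the optimal dependence on the error $\epsilon$ has been reached with Haar-random measurements on a truncated Fock space, while the guarantees for homodyne detection are polynomially worse. We close this gap by changing the local-oscillator phase through feedback during each pulse. For a fixed number $M$ of modes and arbitrary states with at most $E$ photons per mode on average, our protocol uses $(E+1)^M\epsilon^{-\max\{2,\,1+M/2\}}$ copies, up to logarithmic factors. For fixed $M$ and $E>0$, this is optimal up to logarithmic factors among all protocols based on local operations and classical communication, including collective non-Gaussian ones. We assume ideal detectors and delay-free feedback, with polylogarithmically many phase updates per copy. No squeezer, photon counter, or interference between signal modes is needed.

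## I. Introduction

Distributed inner-product estimation (DIPE) compares two quantum devices through the overlap $f(\rho,\sigma)=\operatorname{Tr}(\rho\sigma)$ of their outputs, using local operations and classical communication (LOCC) [1,2]. In dimension $d$, error $\epsilon$ costs $\Theta(\max\{\epsilon^{-2},\sqrt d/\epsilon\})$ copies [2]. For continuous-variable (CV) systems the standard measurement is homodyne detection, which has also been used to estimate the purity of very smooth states [3].

Tang, Zheng, Yu, and Zhang gave a homodyne protocol for CV-DIPE that assumes only a bound on the mean energy [4]. In parallel, Wang analyzed three other protocols under the same assumption [5]. The most efficient one measures in a Haar-random basis of a truncated multimode Fock space, which requires general non-Gaussian control. A matching lower bound follows from Ref. [2], as announced in Ref. [6]. For fixed mode number $M$, energy, and confidence, the copy counts compare as follows.

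| Measurement | Sufficient number of copies |
|---|---|
| Homodyne, shared phases [4] | $\epsilon^{-(2M+2)}$ |
| The same, optimizing the shot number in the Bernstein bound of [4] | $\epsilon^{-(3M/2+2)}$ |
| Homodyne shadows [5] | $\epsilon^{-\max\{7M/3+2,\ 3M+1\}}$ |
| Displaced parity [5] | $\epsilon^{-(2M+2)}$ |
| Haar-random bases [5] | $\epsilon^{-\max\{2,\ 1+M/2\}}$ |
| **Adaptive homodyne (this work)** | $\epsilon^{-\max\{2,\ 1+M/2\}}\operatorname{polylog}(1/\epsilon)$ |

The earlier results leave open whether the optimal exponent requires non-Gaussian hardware. We prove that it does not (Theorem 2). Ideal homodyne detectors acting on individual modes attain it for every $M$, provided that the local-oscillator phase can be updated within a pulse. The states may be mixed, non-Gaussian, and entangled across modes. The optimality concerns $\epsilon$ at fixed $M$ and energy, and holds up to logarithmic factors.

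The idea is the following. Homodyne detection sees the coherence between the vacuum and a distant coherent state $|\beta\rangle$ only if the measured quadrature is perpendicular to $\beta$, within an angle of order $1/|\beta|$. A random phase rarely achieves this. Feedback can find the direction of $\beta$ from the pulse itself, without learning whether the field is at $0$ or at $\beta$, so the coherence survives. We turn this into an estimator for arbitrary multimode states. We then write the inner product as a sum of such coherences, taken in suitably squeezed coordinates.

Adaptive homodyne detection, and the rule of measuring perpendicular to the current estimate, are due to Wiseman [7]. They were developed for phase estimation [8,9] and realized with optical and microwave fields [10,11]. Adaptive choices that preserve a prescribed balance also occur in stochastic localization [12] and in qubit state certification [13]. Our pilot sample is inspired by flattening in distribution testing [14], and our angular decomposition by the second dyadic decomposition of harmonic analysis [15].

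Section II defines the measurement model, and Sec. III constructs the protocol. Section IV proves the sample-complexity bounds, and Sec. V concludes. The technical proofs are in the appendices.

## II. Adaptive Homodyne Access to State Overlap

Consider $M$ modes with total photon number $\hat N$ and single-mode quadratures $\hat X_\phi=(ae^{-i\phi}+a^\dagger e^{i\phi})/\sqrt2$. Coherent states are written $|z\rangle$, with $z\in\mathbb C^M$. Phase-space integrals and volumes use $dz=\prod_l d^2z_l/\pi$, so $Q_\tau(z)=\langle z|\tau|z\rangle$ is a probability density. As in Ref. [4], the platforms share a phase reference and know a number $E$ such that
$$
\operatorname{Tr}(\rho\hat N)\le ME,\qquad \operatorname{Tr}(\sigma\hat N)\le ME. \tag{1}
$$

**Measurement Model.** Each mode is a pulse, which is divided into segments. Measuring a segment is equivalent to tapping the mode with a beam splitter whose other port is in vacuum, and measuring $\hat X_\phi$ on the tap. Suppose the segment carries a fraction $\kappa$ of the original pulse of mode $l$. On input $|z\rangle$, its outcome is normal with variance $1/2$ and mean
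$$
m(z)=\sqrt{2\kappa}\,\operatorname{Re}(e^{-i\phi}z_l). \tag{2}
$$
An *adaptive homodyne measurement* is a finite sequence of segments of one copy, in which $(l,\kappa,\phi)$ may depend on earlier outcomes. Detection is lossless and feedback has no delay. This is more general than fixing a Gaussian measurement before each copy arrives. Heterodyne detection, which samples $Q_\tau$, is the special case of two equal segments per mode at phases $0$ and $\pi/2$.

We use the formalism of Ref. [8]. Let $y$ be a measurement record and $P_0$ its law on vacuum input. Summing over the segments of mode $l$, with outcomes $x_j$, set
$$
t_l=\sum_j\kappa_j,\quad \eta_l=1-t_l,\quad A_l=\sum_j\sqrt{2\kappa_j}\,x_je^{-i\phi_j},\quad B_l=\sum_j\kappa_je^{-2i\phi_j}.
$$
The unnormalized remaining state is $V_y\tau V_y^\dagger\,P_0(dy)$, where $\int V_y^\dagger V_y\,P_0(dy)=1$ and
$$
V_y|z\rangle=\gamma_y(z)\bigotimes_l|\sqrt{\eta_l}\,z_l\rangle,\qquad \gamma_y(z)=\prod_l e^{A_lz_l-B_lz_l^2/2-t_l|z_l|^2/2}. \tag{3}
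$$
The likelihood ratio between $|z\rangle$ and the vacuum is therefore
$$
\Lambda_y(z)=|\gamma_y(z)|^2=\prod_l e^{2\operatorname{Re}(A_lz_l)-J_l(z_l)},\qquad J_l(z_l)=\sum_j m_j(z)^2. \tag{4}
$$
Each $J_l$ is a nonnegative real quadratic form of trace $2t_l$. We write $J(z)=\sum_lJ_l(z_l)$.

**Lemma 1 (Virtual Gaussian Unitaries).** *A known product of single-mode Gaussian unitaries, followed by an adaptive homodyne measurement, can be simulated exactly by an adaptive homodyne measurement with the same number of segments.*

*Proof.* A tap of reflectivity $\varkappa<1$ with outcome $x$ maps a wave function $\varphi$ in the $\hat X_\phi$ representation to
$$
x'\mapsto\pi^{-1/4}\varphi(X)\,e^{-(x-\sqrt\varkappa X)^2/(2-2\varkappa)},\qquad X=\sqrt{1-\varkappa}\,x'+\sqrt\varkappa\,x .
$$
This is multiplication by a Gaussian function of $\hat X_\phi-x/\sqrt\varkappa$, followed by a known translation and dilation. The multiplication is the unsharp measurement of $\hat X_\phi$ with noise variance $(1-\varkappa)/(2\varkappa)$. This variance takes every positive value, and $\varkappa=1$ gives the sharp measurement.

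Suppose the physical and simulated states differ by a known product of single-mode Gaussian unitaries. The next simulated quadrature then corresponds to $c_1\hat X_{\phi'}+c_2$ on the physical state, with $c_1>0$. Measure $\hat X_{\phi'}$ with the required variance divided by $c_1^2$, and transform the outcome accordingly. The two states again differ by a known product of single-mode Gaussian unitaries, so induction applies. ∎

**Reduction to Purity.** A copy of $\bar\tau=(\rho+\sigma)/2$ is measured by letting a fair coin select the platform. Moreover,
$$
f(\rho,\sigma)=2\operatorname{Tr}\bar\tau^2-\tfrac12\operatorname{Tr}\rho^2-\tfrac12\operatorname{Tr}\sigma^2. \tag{5}
$$
It thus suffices to estimate the purity of one state $\tau$ obeying Eq. (1) by single-copy measurements. The platforms then communicate only between copies. We start from
$$
\operatorname{Tr}\tau^2=\iint|\langle\alpha|\tau|\beta\rangle|^2\,d\alpha\,d\beta,\qquad |\langle\alpha|\tau|\beta\rangle|^2\le Q_\tau(\alpha)Q_\tau(\beta). \tag{6}
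$$

**Conventions.** Set
$$
\bar E=E+1,\qquad K=\bar E/\epsilon,\qquad L=\lceil\log^2K\rceil,\qquad\lambda=L^3 .
$$
The constants $C,c>0$ depend only on $M$ and may change between occurrences. Reducing $\epsilon$ by a constant factor, we assume that $K$ exceeds any required constant. We write $a\lesssim b$ for $a\le CL^Cb$. A quantity is *negligible* if its modulus is at most $Ce^{-cL}$. It remains negligible after multiplication by $K^C$.

On each Euclidean space that occurs, $\psi$ denotes an even cutoff with $0\le\psi\le1$, equal to $1$ on the unit ball and supported in the ball of radius $2$. Its directional derivatives of order $j\le4L$ are bounded by $(CL)^j$. To obtain it, convolve the indicator of the ball of radius $3/2$ with $4L$ even mollifiers of radius $1/(8L)$.

## III. Estimation Protocol

**Coherences with the Vacuum.** We first estimate quadratic functionals of $v(\beta)=\langle0|\tau|\beta\rangle$. Each mode is assigned a scale $D_l\in[\lambda,K^2]$ and one of two types. For a *long* mode, define
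$$
\mathcal B_l=\{D_l/4\le\operatorname{Re}z\le2D_l,\ |\operatorname{Im}z|\le D_l/4\},\qquad
\mathcal C_l=\{|z|\le\lambda D_l,\ |\operatorname{Im}z|\le\lambda+2|\operatorname{Re}z|\}.
$$
A *short* mode has $D_l=\lambda$, $\mathcal B_l=\{|z|\le2\lambda\}$, and $\mathcal C_l=\{|z|\le\lambda D_l\}$. Put
$$
D=\prod_lD_l,\qquad \mathcal B=\prod_l\mathcal B_l\ \subset\ \mathcal C=\prod_l\mathcal C_l\ \subset\ \mathcal Z=\prod_l\{|z_l|\le\lambda D_l\}.
$$
We estimate $v$ on $\mathcal B$. The noise will be governed by the mass $q=\int_{\mathcal C}Q_\tau$.

Fix $S\in[1,K^{2M}]$. A *pilot* draws $n_0=\lceil SD\rceil$ heterodyne outcomes $z^{(i)}$ and sets
$$
\hat q=\frac{\#\{i:z^{(i)}\in\mathcal C\}}{n_0}+\frac1S,\qquad
\mu=\delta_0+\frac{\nu}{\nu(\mathbb C^M)}+\frac1{n_0\hat q}\sum_{i:\,z^{(i)}\in\mathcal C}\delta_{z^{(i)}} . \tag{7}
$$
Here $\nu$ is the measure on $3\mathcal Z$ with density $\prod_l(1+|z_l|)^{-1}$. Note that $\mathbb E\hat q=q+1/S$, that $\nu(\mathbb C^M)\lesssim D$, and that $\mu$ has mass at most $3$.

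The measure $\mu$ serves as the prior of the feedback rule, with normalizer $Z_y=\int\Lambda_y\,d\mu\ge1$. The readout uses the filters
$$
\Phi_l(x)=\frac1{2\pi}\int_{\mathbb R}\chi_l(k)\,\psi\!\left(\frac{k}{5D_l}\right)e^{ikx}\,dk,
$$
where $\chi_l(k)=|k|$ for short modes and $\chi_l(k)=-k$ for long modes.

**Algorithm 1 (Snapshot from One Copy).** A rejection returns the zero function.

1. *Feedback.* For $l=1,\dots,M$, repeat the following while $t_l<1/L$.
   - Choose $\phi$ such that $\operatorname{Re}\big(e^{-i\phi}\int z_l\Lambda_y(z)\,d\mu\big)=0$.
   - Choose the largest $\kappa$ such that $m(z)^2\le L^{-7}H_l(z_l)$ for all $z$, where $H_l(z_l)=J_l(z_l)+|z_l|^2/(3\lambda D_l)^2$.
   - Measure this segment and update $y$. Reject if $Z_y>9$.

2. *Guard.* On each mode, measure two segments of fraction $1/(LD_l^2)$, at phases $0$ and $\pi/2$. Reject if an outcome exceeds $\sqrt L$ in modulus. Call the extended record $Y$. The symbols $y$ and $J$ continue to refer to step 1.

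3. *Readout.* For a short mode, let $I_l=[0,\pi]$. For a long mode, let $\phi_l^*\in[0,\pi)$ maximize $J_l(e^{i\phi})$, set $I_l=[\phi_l^*-L^2/D_l,\ \phi_l^*+L^2/D_l]$, and reject unless $I_l\subset[\pi/2-1,\pi/2+1]$. Measure the rest of each mode at an independent uniform phase $\phi_l\in I_l$, with outcome $x_l$. Reject if $|x_l|>\sqrt L$ for a long mode.

4. *Output.* With $A_l,B_l,\eta_l$ computed from $Y$, define the Gaussian vector $\xi_l$ by
$$
\langle\xi_l|\zeta\rangle=\exp\!\left(-A_l\zeta/\sqrt{\eta_l}+B_l\zeta^2/(2\eta_l)-|\zeta|^2/2\right),
$$
and return
$$
\hat v(\beta)=\gamma_Y(\beta)\prod_l|I_l|\,\langle\xi_l|\Phi_l(x_l-\hat X_{\phi_l})|\sqrt{\eta_l}\,\beta_l\rangle . \tag{8}
$$

**Theorem 1 (Bias and Variance of the Coherence Estimator).** *Let $\tau$ be any state and $1\le G\le K^{4M+2}$. Let $\omega$ be a real function with $|\omega|\le C$ that vanishes outside $\mathcal B$. Put*
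$$
h=\int\omega|v|^2d\beta,\qquad h_0=\int_{\omega\ne0}|v|^2d\beta .
$$
*After the pilot, let $v_1,v_2$ be the means of two independent batches of $n=\lceil G\hat qD\rceil$ snapshots, and set $\hat h=\operatorname{Re}\int\omega\,\overline{v_1}v_2\,d\beta$. Then $\mathbb E\hat h-h$ is negligible, and*
$$
\mathbb E\hat h^2\lesssim h_0^2+G^{-2}.
$$
*Each snapshot uses at most $CL^{15/2}$ segments.*

The region $\mathcal B$ has volume of order $D^2$, so the cost grows as the square root of its effective dimension. The proof is in Appendices A–C.

**Phase-Space Truncation.** For $r\in\{\lambda,2\lambda,4\lambda,\dots\}$, put $\psi_\lambda(\zeta)=\psi(\zeta/\lambda)$, and $\psi_r(\zeta)=\psi(\zeta/r)-\psi(2\zeta/r)$ when $r>\lambda$. These functions are nonnegative and sum to one. On the support of $\psi_r$ we have $|\zeta|\le2r$, and also $|\zeta|\ge r/2$ if $r>\lambda$.

A *block* is a tuple $(r,R,u_1,\dots,u_M)$ of such scales. Its weight and its contribution to Eq. (6) are
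$$
\Psi(\alpha,\beta)=\psi_r(\alpha)\psi_R(\beta)\prod_l\psi_{u_l}(\beta_l-\alpha_l),\qquad
\mathcal P=\iint\Psi\,|\langle\alpha|\tau|\beta\rangle|^2d\alpha\,d\beta .
$$
By symmetry we take $r\le R$ and count the blocks with $r<R$ twice. Then $\Psi=0$ unless all $u_l\le8R$. We retain the blocks with
$$
rR\le\lambda^3\bar E\epsilon^{-1/2}. \tag{9}
$$
The number of retained nonzero blocks is $\lesssim1$.

**Lemma 2 (Truncation Bias).** *If $\operatorname{Tr}(\tau\hat N)\le ME$, the discarded blocks contribute at most $C\epsilon/\lambda^2$.*

*Proof.* On the support of $\psi_r$ we have $1+|\alpha|\ge r/\lambda$. The discarded weights therefore vanish unless $(1+|\alpha|)^2(1+|\beta|)^2\ge\lambda^2\bar E^2/\epsilon$. Also $\int|\alpha|^2Q_\tau=\operatorname{Tr}(\tau\hat N)+M\le M\bar E$. Apply Eq. (6) and Markov's inequality for $Q_\tau\otimes Q_\tau$. ∎

**Squeezed Frames.** Fix a retained block. Call mode $l$ long if $u_l>\lambda$ and short otherwise, and set
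$$
s_l=\frac{\min\{r,u_l\}}{\lambda},\qquad D_l=\frac{u_l}{s_l},\qquad S=\prod_ls_l^2,\qquad w=\min\Big\{1,\frac{\bar E^2}{r^2R^2}\Big\}.
$$
These parameters lie in the ranges required above. Since $D_lr^2=\lambda r\max\{r,u_l\}\le8\lambda rR$, we have
$$
Dr^{2M}\lesssim(rR)^M,\qquad S\le(2r)^{2M}\le K^{2M},\qquad w\ge\epsilon/\lambda^6. \tag{10}
$$

For $\theta\in[0,2\pi)^M$ and $\zeta\in\mathbb C^M$, write $e^{-i\theta_l}\zeta_l=\zeta_l^\parallel+i\zeta_l^\perp$ and $\tilde\zeta_l=\zeta_l^\parallel/s_l+is_l\zeta_l^\perp$. The map $\tilde\zeta\mapsto\zeta$ preserves area in each mode. It is implemented by a product $U_\theta$ of single-mode Gaussian unitaries. Define
$$
|\alpha;\theta\rangle=U_\theta|\tilde\alpha\rangle,\qquad Q_\theta(\alpha)=\langle\alpha;\theta|\tau|\alpha;\theta\rangle .
$$
By Lemma 1, a sample from $Q_\theta$ costs one copy. Below, $\theta$ is uniform.

**Lemma 3 (Directional Decomposition).** *There are explicit real functions $\omega_\theta(\alpha,\beta)$, independent of $\tau$ and bounded by $C$, such that, up to a negligible error,*
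$$
\mathcal P=S\,\mathbb E_\theta\int h(\theta,\alpha)\,d\alpha,\qquad
h(\theta,\alpha)=\int\omega_\theta(\alpha,\beta)\,|\langle\alpha;\theta|\tau|\beta;\theta\rangle|^2d\beta .
$$
*They vanish unless $(\alpha,\beta)\in\operatorname{supp}\Psi$ and $\tilde\beta-\tilde\alpha\in\mathcal B$.*

The proof is in Appendix D. Let $\tau_{\theta,\alpha}$ be $U_\theta^\dagger\tau U_\theta$ displaced by $-\tilde\alpha$. Then
$$
|\langle\alpha;\theta|\tau|\beta;\theta\rangle|=|\langle0|\tau_{\theta,\alpha}|\tilde\beta-\tilde\alpha\rangle| .
$$
Theorem 1, applied to $\tau_{\theta,\alpha}$ through Lemma 1, therefore estimates $h(\theta,\alpha)$. Its noise mass $q(\theta,\alpha)$ is the $Q_\theta$-probability of $\{z:\tilde z-\tilde\alpha\in\mathcal C\}$.

**Sampling the Reference Point.** We let the state itself select $(\theta,\alpha)$, and we remove the unknown sampling density with waiting times. Let $\mathcal O_\theta=\{\zeta:|\tilde\zeta_l|\le1\text{ for all }l\}$, which has volume one.

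**Algorithm 2 (One Trial for a Block).**

1. Draw $\theta$, and then draw $z$ and $\beta$ independently from $Q_\theta$. Choose $\alpha$ uniformly in $z+\mathcal O_\theta$.
2. If $\omega_\theta(\alpha,\beta)=0$, return $W=0$. Otherwise call the trial *active*.
3. Draw fresh samples from $Q_\theta$ until one lies in $\alpha+\mathcal O_\theta$, and let $G_1$ be their number. Let $G_2$ be an independent waiting time for the set $\{\beta':\omega_\theta(\alpha,\beta')\ne0\}$.
4. Put $G=G_1G_2$. If $G>K^{4M+2}$, return $W=0$. Otherwise compute the estimate $\hat h$ of $h(\theta,\alpha)$ from Theorem 1, with a fresh pilot, and return $W=SG\hat h$.

**Lemma 4 (Averages over Frames).** *If $\operatorname{Tr}(\tau\hat N)\le ME$, then*
$$
\Pr(\mathrm{active})\lesssim\frac wS,\qquad \mathbb E_\theta\int_{|\alpha|\le2r}q(\theta,\alpha)\,d\alpha\lesssim\frac{r^{2M}}S .
$$

The proof is in Appendix E.

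## IV. Sample Complexity

### A. Upper Bound

**Theorem 2 (Copy Complexity of Adaptive Homodyne CV-DIPE).** *For every $M$ there is a constant $C$ with the following property. Let $E\ge0$ and $0<\epsilon,\delta<1/2$. There is a protocol, using only ideal single-copy adaptive homodyne measurements and classical communication, that estimates $\operatorname{Tr}(\rho\sigma)$ within $\epsilon$ with probability at least $1-\delta$ for all states obeying Eq. (1). It uses at most*
$$
C\,(E+1)^M\,\epsilon^{-\max\{2,\,1+M/2\}}\,\log^C\!\Big(\frac{E+1}\epsilon\Big)\log\frac1\delta
$$
*copies, and at most $C\log^{15}((E+1)/\epsilon)$ segments per copy.*

*Proof.* Fix a retained block. Given $(\theta,\alpha)$, let $p_1,p_2$ be the success probabilities of the two waiting times, and put $p=p_1p_2$. The density of $\alpha$ given $\theta$ is $p_1$. Hence
$$
\Pr(\mathrm{active})=\mathbb E_\theta\int p\,d\alpha,
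$$
and $p=0$ for $|\alpha|>2r$. Where $p>0$, we have $\mathbb EG=1/p$ and $\mathbb EG^2\le4/p^2$.

The function $e^{|\zeta|^2}\langle\zeta|\tau_{\theta,\alpha}|\zeta\rangle$ is a sum of squared moduli of entire functions. Its value at $0$ is at most its mean over the unit polydisc, so $Q_\theta(\alpha)\le e^Mp_1$. The Cauchy–Schwarz bound in Eq. (6) also holds in the frame $\theta$. It gives $h_0\le e^Mp$ and $|h|\le Cp$.

*Mean.* Put $G_*=K^{4M+2}$. By Theorem 1, up to a negligible error,
$$
\mathbb EW=S\,\mathbb E_\theta\int h\,\big(1-p\,\mathbb E[G\,1_{G>G_*}]\big)\,d\alpha .
$$
We have $|h|\,p\,\mathbb E[G1_{G>G_*}]\le Cp^2\,\mathbb EG^2/G_*\le C/G_*$. Lemma 3 and Eq. (10) give $|\mathbb EW-\mathcal P|\le CK^{-2}$.

*Variance.* By Theorem 1 and Lemma 4,
$$
\mathbb EW^2\lesssim S^2\,\mathbb E_\theta\int p\,(p^2\mathbb EG^2+1)\,d\alpha\lesssim S^2\Pr(\mathrm{active})\lesssim Sw .
$$

*Cost.* The expected number of copies in a trial is at most
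$$
2+\mathbb E_\theta\int_{p>0}p\left[\frac1{p_1}+\frac1{p_2}+n_0+2+\frac{2D}p\Big(q+\frac1S\Big)\right]d\alpha\ \lesssim\ \frac{Dr^{2M}}S .
$$
Here we used $p_2\le q$, $\int p_1\,d\alpha=1$, $n_0\le2SD$, Lemma 4, and Eq. (10).

Average $\lceil L^{C_0}Sw/\epsilon^2\rceil$ independent trials for each block, and add the block estimates with their multiplicities. For a large enough constant $C_0$, the total variance is at most $\epsilon^2/100$. By Lemma 2 and the bound on the means, the total bias is at most $\epsilon/2$. Chebyshev's inequality gives an estimate of $\operatorname{Tr}\tau^2$ within $\epsilon$ with probability at least $0.96$.

By Eqs. (9) and (10), the expected cost of a block is
$$
\lesssim\frac{wDr^{2M}}{\epsilon^2}\lesssim\frac{(rR)^M}{\epsilon^2}\min\Big\{1,\frac{\bar E^2}{r^2R^2}\Big\}\lesssim\bar E^M\epsilon^{-\max\{2,\,1+M/2\}} .
$$
Stop the procedure if it exceeds ten times the resulting bound on the total expected cost. The success probability remains above $0.85$. Finally, run it with accuracy $\epsilon/3$ for each purity in Eq. (5), taking medians of $O(\log(1/\delta))$ repetitions. The segment count follows from Theorem 1 and Lemma 1. ∎

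The same bound therefore holds for the purities and for the squared Hilbert–Schmidt distance $\operatorname{Tr}(\rho-\sigma)^2$.

### B. Lower Bound

The next bound is not new. It places the hard instance of Ref. [2] in Fock space; see also Ref. [6]. We include the reduction for completeness.

**Proposition 1.** *Fix $M$ and $E>0$. Any LOCC protocol that estimates $\operatorname{Tr}(\rho\sigma)$ within $\epsilon$ with probability $2/3$, for all states obeying Eq. (1), needs $\Omega(\epsilon^{-\max\{2,\,1+M/2\}})$ copies as $\epsilon\to0$.*

*Proof.* Let $\sigma$ be the vacuum and $\rho$ a mixture of the vacuum and a one-photon state. The task then includes estimating the bias of a coin in a fixed interval, which costs $\Omega(\epsilon^{-2})$.

For the other term we use Theorem 4 of Ref. [2]. It states that LOCC protocols need $\Omega(\sqrt d)$ copies to decide, with probability $2/3$, whether two Haar-random vectors $\varphi,\varphi'\in\mathbb C^d$ are equal or independent.

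Put $a=100\epsilon$, and identify $\mathbb C^d$ with the subspace $1\le\hat N\le ME/a$. Then $d=\Theta(\epsilon^{-M})$. With independent uniform phases, consider
$$
\sqrt{1-a}\,|0\rangle+e^{i\vartheta}\sqrt a\,|\varphi\rangle,\qquad \sqrt{1-a}\,|0\rangle+e^{i\vartheta'}\sqrt a\,|\varphi'\rangle .
$$
Both states obey Eq. (1). If $\varphi=\varphi'$, then $f-(1-a)^2=2a(1-a)\cos(\vartheta-\vartheta')+a^2$. For small $\epsilon$, this exceeds $3\epsilon$ in modulus with probability at least $0.98$. If the vectors are independent, then $|f-(1-a)^2|\le\epsilon$ with probability tending to one. An estimator boosted to success probability $0.9$ distinguishes the two cases.

After phase averaging, $T$ copies of either state form a mixture of symmetrized states with a $\mathrm{Binomial}(T,a)$ number of nonvacuum factors. Each party can prepare this mixture from $100aT$ copies of its vector, except with probability $0.01$. Hence $aT=\Omega(\sqrt d)$. ∎

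**Corollary 1 (Optimal Accuracy Scaling).** *For fixed $M$, fixed $E>0$, and constant confidence, ideal adaptive homodyne detection attains the LOCC copy complexity of CV-DIPE up to a factor polylogarithmic in $1/\epsilon$.*

## V. Conclusion

At fixed mode number and energy, phase feedback makes ideal homodyne detection as efficient for inner-product estimation as any LOCC strategy, up to logarithmic factors. For one or two modes, the cost is within logarithmic factors of the $\epsilon^{-2}$ cost of a joint SWAP test.

The result is asymptotic, and its logarithmic factors are large and depend on $M$. Our energy dependence is $(E+1)^M$, whereas Haar-random measurements achieve $(E+1)^{M/2}$ [5]. We do not know whether feedback can match this as well. We have not analyzed detector loss, feedback delay, or the cost of the classical processing, and we do not determine how few phase updates would suffice.

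## Appendix A: Gaussian Preliminaries

Call $F(z)=F(0)\prod_le^{2\operatorname{Re}(A_lz_l)-J_l(z_l)}$ a *flat Gaussian* if $F(0)>0$ and each $J_l$ is a real quadratic form with $0\le J_l(z_l)\le|z_l|^2/2$. Direct substitution gives
$$
F(z)F(0)=F(z/2)^2e^{-J(z)/2},\qquad F(z+\zeta)+F(z-\zeta)\ge2F(z)e^{-J(\zeta)}. \tag{A1}
$$

**Lemma 5.** *Let $F$ be a flat Gaussian.*

*(a) $\max_{2\mathcal Z}F\le K^C\int F\,d\nu$.*

*(b) If $F(0)=1$ and $\max_{\mathcal Z}F\le e^L$, then $\max_{\mathcal Z}F\lesssim\int F\,d\nu$.*

*(c) If a bounded operator $\hat F$ has $\langle z|\hat F|z\rangle=F(z)$, then $\operatorname{Tr}(\tau\hat F)\le e^M\int FQ_\tau\,dz$.*

*Proof.* (a) Integrate the inequality in (A1) over $\zeta$ in the unit polydisc. The density of $\nu$ is at least $K^{-C}$ on $3\mathcal Z$.

(b) Let $z$ maximize $F$ on $\mathcal Z$. Since $F(z/2)\le F(z)$, the identity in (A1) gives $J(z)\le2L$. Consider the symmetric set
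$$
\mathcal K=\prod_l\{az_l+b:\ a\in[-1/L,1/L],\ b\in\mathbb C,\ |b|\le1\}.
$$
On $\mathcal K$ we have $J\le C$, and its volume is at least $cL^{-M}\prod_l(1+|z_l|)$. On $z+\mathcal K\subset3\mathcal Z$, the density of $\nu$ is at least $c\prod_l(1+|z_l|)^{-1}$. Integrate the inequality in (A1) over $\mathcal K$.

(c) Convolution with a real normal law of variance $1/2$ changes a quadratic coefficient $j'$ into $j'/(1+j')$. Diagonalizing $J$, we can therefore write $F(z)=\int F'(z+\zeta)e^{-|\zeta|^2}d\zeta$. Here $F'$ is a bounded positive Gaussian whose quadratic form is at most $|z|^2$. Jensen's inequality gives $F\ge e^{-M}F'$. A bounded operator is determined by its coherent-state expectations, so $\hat F=\int F'(z)|z\rangle\langle z|\,dz$, and the claim follows. ∎

## Appendix B: Analysis of the Feedback Stage

The feedback rule keeps $Z_y$ nearly constant. The record then reveals little about whether the input was the vacuum or was drawn from the prior.

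**Lemma 6.** *The following hold for every outcome of the pilot.*

*(a) Step 1 of Algorithm 1 uses at most $CL^{15/2}$ segments, and $t_l\le2/L$ throughout.*

*(b) Every record in step 1 with $Z_y\le9$ satisfies*
$$
\Lambda_y(z)\le K^Ce^{-J(z)/2}\ \ (z\in3\mathcal Z),\qquad \max_{\mathcal Z}\Lambda_y\lesssim D,\qquad |A_l|\le C. \tag{B1}
$$

*(c) On a coherent input $|\beta\rangle$ with $\beta\in\mathcal Z$, step 1 rejects with negligible probability.*

*Proof.* (a) While $t_l\le2/L$, we have $H_l(z_l)\le|z_l|^2$, and hence $2\kappa\le L^{-7}$. This proves the bound on $t_l$ and shows that $\Lambda_y$ is flat. Each segment adds the rank-one form $m^2$ to $H_l$. By the maximality of $\kappa$, this multiplies $\det H_l$ by exactly $1+L^{-7}$. The determinant starts above $K^{-C}$ and never exceeds $1$. There are thus at most $CL^7\log K\le CL^{15/2}$ segments.

(b) Lemma 5(a) and Eq. (7) give, for every record,
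$$
\max_{2\mathcal Z}\Lambda_y\le K^CZ_y. \tag{B2}
$$
The identity in (A1) now yields the first bound. Lemma 5(b) yields the second, since $\int\Lambda_y\,d\nu\le9\nu(\mathbb C^M)$. For the third, evaluate the first bound at a vector whose only nonzero entry has $|z_l|=\sqrt L$ and $A_lz_l\ge0$. This gives $2|A_l|\sqrt L-4\le C\log K\le C\sqrt L$.

(c) First let the input be the vacuum. Consider one segment, taken from a record with $Z_y\le9$, and let $Z'$ be the new normalizer. Draw $z^1,\dots,z^L$ independently from the posterior $\Lambda_y\,d\mu/Z_y$, and put $m_i=m(z^i)$. Averaging over the outcome $x\sim N(0,1/2)$ gives
$$
\mathbb E\,(Z'/Z_y)^L=\mathbb E\prod_{i=1}^Le^{2xm_i-m_i^2}=\mathbb Ee^{X},\qquad X=\sum_{i\ne j}m_im_j .
$$
The choice of $\phi$ makes $\mathbb Em_i=0$, so $\mathbb EX=0$. The choice of $\kappa$, together with $\operatorname{supp}\mu\subset3\mathcal Z$, gives
$$
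|X|\le L\sum_im_i^2\le L^{-4}\Upsilon,\qquad\Upsilon=L^{-2}\sum_i\big(J(z^i)+1\big).
$$
By (B1) and $Z_y\ge1$, we have $\mathbb Ee^{J(z^1)/2}\le K^C$. Two applications of Jensen's inequality give
$$
\mathbb Ee^\Upsilon\le\mathbb Ee^{(J(z^1)+1)/L}\le e^{1/L}K^{2C/L}\le2 .
$$
Consequently $\mathbb Ee^X\le1+\mathbb E[X^2e^{|X|}]\le1+CL^{-8}$.

By (a), the record at which step 1 stops satisfies
$$
\int Z_y^L\,P_0(dy)\le3^L(1+CL^{-8})^{CL^{15/2}}\le2\cdot3^L .
$$
Using (B2), the rejection probability on input $|\beta\rangle$ is
$$
\int_{Z_y>9}\Lambda_y(\beta)\,P_0(dy)\le K^C\cdot2\cdot3^L\cdot9^{1-L},
$$
which is negligible. ∎

**Lemma 7 (Flattening).** *Except with negligible probability over the pilot, every record in step 1 with $Z_y\le9$ satisfies $\int_{\mathcal C}\Lambda_yQ_\tau\,dz\lesssim\hat q$.*

*Proof.* We use the relative Vapnik–Chervonenkis inequality [16, Sec. 5.1]. Let a class of sets have shatter function $\mathbb S$, and let $\hat P$ be the empirical law of $n_0$ samples from $P$. With probability at least $1-4\mathbb S(2n_0)e^{-L/4}$, every set $\mathcal A$ in the class satisfies
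$$
P(\mathcal A)-\hat P(\mathcal A)\le\sqrt{P(\mathcal A)L/n_0},\qquad\text{and hence}\qquad P(\mathcal A)\le2\hat P(\mathcal A)+L/n_0 .
$$
Take the intersections of $\mathcal C$ with superlevel sets of real quadratic polynomials. Their VC dimension is at most $C$, so $\mathbb S(2n_0)\le K^C$. Integrating over the levels of $\Lambda_y$ gives
$$
\int_{\mathcal C}\Lambda_yQ_\tau\,dz\le\frac2{n_0}\sum_{z^{(i)}\in\mathcal C}\Lambda_y(z^{(i)})+\frac L{n_0}\max_{\mathcal Z}\Lambda_y\lesssim\hat qZ_y+\frac D{n_0}\lesssim\hat q .\qquad∎
$$

## Appendix C: Mean and Variance of the Snapshot

We prove Theorem 1. Until the last step, the pilot is held fixed.

**Pointwise Bounds.** Suppose steps 1 and 2 have not rejected. The guard leaves $B_l$ unchanged, changes $A_l$ by at most $2/D_l$, and keeps $t_l\le3/L$. Hence
$$
\Lambda_Y(\beta)\le\Lambda_y(\beta)\,e^{4\sum_l|\beta_l|/D_l}. \tag{C1}
$$
Since $|A_l|\le C$ and $|B_l|\le3/L$, the Gaussian vector $\xi_l$ satisfies
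$$
\|\xi_l\|\le C,\qquad|\langle\xi_l|\zeta\rangle|\le Ce^{-|\zeta|^2/4},\qquad|\langle\xi_l|x\rangle_\phi|\le Ce^{-x^2/4}, \tag{C2}
$$
where $|x\rangle_\phi$ is a quadrature eigenstate. With $\xi=\bigotimes_l\xi_l$, Eq. (3) gives
$$
\langle\xi|V_Y=\langle0|. \tag{C3}
$$

Rescale $k$ by $5D_l$ in the definition of $\Phi_l$. The second derivative of $\chi_l\psi$ is a measure of total variation at most $CL^2$, so $\|\Phi_l\|_1\lesssim D_l$. For both types of mode this gives
$$
|I_l|\,\|\Phi_l\|_1\lesssim1,\qquad|I_l|^{-1}\le D_l. \tag{C4}
$$
For a long mode, $\chi_l\psi$ is smooth. Integrating by parts $L$ times and using $D_l\ge L^3$ shows that $\int_{|x|\ge1}|\Phi_l|$ is negligible.

Coherent-state wave functions are bounded by $1$. For $\beta\in\mathcal B$, we therefore obtain
$$
|\hat v(\beta)|\lesssim|\gamma_Y(\beta)|\le K^Ce^{-J(\beta)/4}. \tag{C5}
$$

**Mean of the Snapshot.** Fix $\beta\in\mathcal B$, and put $\beta_l'=\sqrt{\eta_l}\beta_l$. Let $\mathcal G$ be the set of records $Y$ that pass steps 1 and 2 and have $J(\beta)\le L$. By (C5), the other records contribute negligibly to $\mathbb E\hat v(\beta)$.

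On input $|\beta\rangle$, the complement of $\mathcal G$ has negligible probability. This follows from Lemma 6(c), the first bound in (B1), and the fact that the guard outcomes have means of modulus at most $1$.

Let $Y\in\mathcal G$. The Weyl expansion in polar coordinates, which underlies homodyne tomography [17], reads
$$
|\beta_l'\rangle\langle\xi_l|=\frac1{2\pi}\int_0^\pi d\phi\int_{\mathbb R}dk\,|k|\,\langle\xi_l|e^{-ik\hat X_\phi}|\beta_l'\rangle\,e^{ik\hat X_\phi}. \tag{C6}
$$
The operator $e^{-ik\hat X_\phi}$ displaces by $-ike^{i\phi}/\sqrt2$. By (C2), the norm of the integrand has negligible integral outside
$$
\mathcal N=\{(\phi,k):|ike^{i\phi}/\sqrt2-\beta_l'|\le\sqrt L\}.
$$
On $\mathcal N$ we have $\psi(k/5D_l)=1$.

For a long mode we also need $k<0$ and $\phi\in I_l$ on $\mathcal N$. The first holds because $\operatorname{Re}\beta_l'>\sqrt L$. For the second, put $\phi_\beta=\pi/2+\arg\beta_l\in[\pi/4,3\pi/4]$. Then
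$$
|\operatorname{Re}(e^{-i\phi}\beta_l)|\ge cD_l|\phi-\phi_\beta|\qquad(0\le\phi\le\pi).
$$
On $\mathcal N$ the left side is at most $2\sqrt L$. The larger eigenvalue of $J_l$ is at least $1/L$, so $J(\beta)\le L$ implies $|\operatorname{Re}(e^{-i\phi_l^*}\beta_l)|\le L$. Thus $\phi$ and $\phi_l^*$ both lie within $CL/D_l$ of $\phi_\beta$. It follows that $\phi\in I_l$ and that $I_l$ passes the test in step 3.

We may therefore restrict (C6) to $\phi\in I_l$ and replace $|k|$ by $\chi_l(k)\psi(k/5D_l)$. Up to a negligible error in operator norm,
$$
|\beta_l'\rangle\langle\xi_l|=\int_{I_l}f_l(\phi,\hat X_\phi)\,d\phi,\qquad f_l(\phi,x)=\langle\xi_l|\Phi_l(x-\hat X_\phi)|\beta_l'\rangle .
$$
For a long mode, $f_l$ is negligible when $|x|>\sqrt L$, by (C2) and the tail bound on $\Phi_l$. The last rejection in step 3 thus also has a negligible effect.

Take the tensor product over modes, and use (3), (C3), and (C5). Up to a negligible error,
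$$
\mathbb E\hat v(\beta)=\int_{\mathcal G}\gamma_Y(\beta)\langle\xi|V_Y\tau V_Y^\dagger|\beta'\rangle\,P_0(dY)=\langle0|\tau\hat P_{\mathcal G}|\beta\rangle,\qquad \hat P_{\mathcal G}=\int_{\mathcal G}V_Y^\dagger V_Y\,P_0(dY).
$$
Finally, $\|(1-\hat P_{\mathcal G})|\beta\rangle\|^2\le\langle\beta|1-\hat P_{\mathcal G}|\beta\rangle$ is negligible. Hence
$$
\sup_{\beta\in\mathcal B}|\mathbb E\hat v(\beta)-v(\beta)|\ \text{ is negligible.} \tag{C7}
$$

**Overlap of Two Snapshots.** Work in $\mathcal H=L^2(\mathbb C^M,\ e^{-\sum_l|\beta_l|^2/D_l^2}d\beta)$. Insert quadrature eigenstates in Eq. (8). By (C2) and (C4), an accepted snapshot has the form $\hat v=\int\varpi(x')g_{x'}\,dx'$ with $\|\varpi\|_1\lesssim1$, where
$$
g_{x'}(\beta)=\gamma_Y(\beta)\prod_l{}_{\phi_l}\langle x_l'|\sqrt{\eta_l}\beta_l\rangle .
$$
This is a Gaussian with $|g_{x'}|^2\le\Lambda_Y$. The quadratic part of its exponent is
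$$
-\tfrac12\sum_l\big(|\beta_l|^2+b_l\beta_l^2\big),\qquad b_l=B_l+\eta_le^{-2i\phi_l},\qquad1-6/L\le|b_l|\le1 .
$$

Let $g,g'$ be such Gaussians from two accepted snapshots. In mode $l$, the quadratic form in the integral $\langle g,g'\rangle_{\mathcal H}$ is given by a complex symmetric $2\times2$ matrix. Its real part is positive definite, and its determinant is
$$
\Delta_l=(1+D_l^{-2})^2-\overline{b_l}\,b_l',\qquad|\Delta_l|\ge D_l^{-2}.
$$
Translate the integration variable to the point where the integrand has maximal modulus. The linear term then becomes purely imaginary. The inverse matrix also has positive definite real part, so the Gaussian integral is bounded by the maximal modulus times $\prod_l|\Delta_l|^{-1/2}$. With (C1), this gives
$$
|\langle g,g'\rangle_{\mathcal H}|^2\le C\,\sup F\,\prod_l|\Delta_l|^{-1},\qquad F(\beta)=\Lambda_y(\beta)\Lambda_{y'}(\beta)\,e^{-\sum_l|\beta_l|^2/D_l^2}.
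$$

The function $F$ is a flat Gaussian with $F(0)=1$. By (B1), it is at most $K^C$ on $\mathcal Z$, and at most $K^Ce^{-\lambda^2}<1$ on the boundary of $\mathcal Z$. By log-concavity, its supremum is attained in $\mathcal Z$. Lemma 5(b) yields
$$
|\langle\hat v,\hat v'\rangle_{\mathcal H}|^2\lesssim\prod_l|\Delta_l|^{-1}\int\Lambda_y\Lambda_{y'}\,d\nu\le K^C. \tag{C8}
$$
The middle expression depends only on the feedback records $y,y'$ and the readout phases $\phi,\phi'$.

**Law of the Accepted Records.** Bound each test $1_{|x|\le\sqrt L}$ in steps 2 and 3 by $e^{1-x^2/L}$. For $x\sim N(m,1/2)$,
$$
\mathbb Ee^{-x^2/L}=(1+1/L)^{-1/2}e^{-m^2/(L+1)} .
$$
Fix $(y,\phi)$ that pass step 1 and the window tests. The operator describing the record $y$ followed by acceptance is then dominated by an operator whose coherent-state expectation is the flat Gaussian
$$
C\Lambda_y(z)\exp\left[-\frac2{L+1}\left(\sum_l\frac{|z_l|^2}{LD_l^2}+\sum_{l\ \mathrm{long}}\eta_l\big(\operatorname{Re}e^{-i\phi_l}z_l\big)^2\right)\right].
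$$
The last exponential is at most $e^{-L}$ outside $\mathcal C$. Indeed, either some $|z_l|>\lambda D_l$, or a long mode has $|\operatorname{Im}z_l|>\lambda+2|\operatorname{Re}z_l|$. In the second case, $|\phi_l-\pi/2|\le1$ gives
$$
|\operatorname{Re}(e^{-i\phi_l}z_l)|\ge\cos(1)\,|\operatorname{Im}z_l|-\sin(1)\,|\operatorname{Re}z_l|\ge\lambda/2 .
$$

Take as reference law $y\sim P_0$, with each $\phi_l$ uniform in $I_l$. By Lemma 5(c), the law of $(y,\phi)$ restricted to acceptance has density at most
$$
C\int_{\mathcal C}\Lambda_yQ_\tau\,dz+Ce^{-L}\int\Lambda_yQ_\tau\,dz. \tag{C9}
$$
The second term has negligible total mass, because $\int\Lambda_y(z)P_0(dy)=1$. On the event of Lemma 7, the first term is $\lesssim\hat q$.

**Second Moment.** As $\phi_l'$ varies, $\Delta_l$ moves uniformly along a circle of radius $\eta_l'|b_l|\ge1/2$, while $|\Delta_l|\ge D_l^{-2}$. Hence $\int_0^\pi|\Delta_l|^{-1}d\phi_l'\le C\log D_l$. By (C4), the mean of $|\Delta_l|^{-1}$ over its window is $\lesssim D_l$.

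On the event of Lemma 7, (C8) and (C9) therefore give, for independent snapshots,
$$
\mathbb E|\langle\hat v,\hat v'\rangle_{\mathcal H}|^2\lesssim\hat q^2D\iiint\Lambda_y\Lambda_{y'}\,d\nu\,P_0(dy)P_0(dy')\lesssim\hat q^2D^2. \tag{C10}
$$
The negligible terms are absorbed because $\hat q\ge K^{-2M}$.

The left side of (C10) is the squared Hilbert–Schmidt norm of $\mathbb E|\hat v\rangle\langle\hat v|$. Restriction from $\mathcal H$ to $L^2(\{\omega\ne0\},d\beta)$ has norm at most $C$. In the latter space, $\Sigma=\mathbb E|\hat v\rangle\langle\hat v|$ thus satisfies $\|\Sigma\|_2\lesssim\hat qD$.

A batch mean has second-moment operator $\Sigma_n=(1-1/n)|\mathbb E\hat v\rangle\langle\mathbb E\hat v|+\Sigma/n$. By (C7) and $n\ge G\hat qD$,
$$
\mathbb E\hat h^2\le\operatorname{Tr}(\Sigma_n\omega\Sigma_n\omega)\le C\big(\|\mathbb E\hat v\|^2+\|\Sigma\|_2/n\big)^2\lesssim h_0^2+G^{-2}.
$$
The exceptional pilots of Lemma 7 contribute negligibly, because (C5) gives $|\hat h|\le K^C$ always.

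For every pilot, the conditional mean of $\hat h$ is $\int\omega|\mathbb E\hat v|^2$, which differs negligibly from $h$ by (C7). Lemma 6(a) gives the segment count. This proves Theorem 1. ∎

## Appendix D: Directional Decomposition

We prove Lemma 3. Let $\hat\Pi(\alpha)$ be $2^M$ times the parity operator displaced to $\alpha$, and put
$$
\mathcal W(\alpha,\beta)=\operatorname{Tr}[\tau\hat\Pi(\alpha)\tau\hat\Pi(\beta)],\qquad|\mathcal W|\le4^M .
$$
Let $\mathcal L$ be one eighth of the Laplacian in $(\alpha,\beta)$. Let $\mathcal L_\theta$ be the same operator in the coordinates $(\tilde\alpha,\tilde\beta)$. A coherent-state projector is the average of $\hat\Pi$ over its Wigner density, which has variance $1/4$ in each real coordinate. Hence
$$
|\langle\alpha|\tau|\beta\rangle|^2=e^{\mathcal L}\mathcal W,\qquad|\langle\alpha;\theta|\tau|\beta;\theta\rangle|^2=e^{\mathcal L_\theta}\mathcal W. \tag{D1}
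$$

**Angular Partition.** Put $\zeta=\beta-\alpha$. For a long mode, define
$$
\Theta_l=\frac{16\pi}{\int_{\mathbb R}\psi}\,\frac{\max\{\zeta_l^\parallel,0\}}{u_l}\,\psi\!\left(\frac{8s_l^2\zeta_l^\perp}{u_l}\right).
$$
On $\operatorname{supp}\Psi$ we have $u_l/2\le|\zeta_l|\le2u_l$. Since $d\zeta_l^\perp/d\theta_l=-\zeta_l^\parallel$, a change of variables gives $\mathbb E_\theta\Theta_l=s_l^{-2}$ there. Where also $\Theta_l\neq0$, we have $|\zeta_l^\perp|\le u_l/(4s_l^2)$ and $u_l/4\le\zeta_l^\parallel\le2u_l$. This says that $\tilde\zeta_l\in\mathcal B_l$. For a short mode, $s_l=1$ and $\tilde\zeta_l\in\mathcal B_l$ on all of $\operatorname{supp}\Psi$.

Now set
$$
\Psi'=\sum_{j<L}\frac{\mathcal L^j\Psi}{j!},\qquad\Psi_\theta=\Psi'\prod_{l\ \mathrm{long}}\Theta_l,\qquad\omega_\theta=\sum_{j<L}\frac{(-\mathcal L_\theta)^j\Psi_\theta}{j!}.
$$
Then $S\,\mathbb E_\theta\Psi_\theta=\Psi'$, and $\omega_\theta$ has the claimed support. The function $\Psi_\theta$ is smooth, because it vanishes near $\zeta_l^\parallel=0$ for each long mode.

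**Error Bounds.** Up to total order $4L$, each derivative of $\Psi$ in a unit direction of mode $l$ multiplies its bound by at most $CL/\min\{r,u_l\}=CL/(\lambda s_l)$. The same therefore holds for $\Psi'$ up to order $2L$.

The derivatives in the coordinates $(\tilde\alpha,\tilde\beta)$ are $s_l\partial^\parallel$ and $s_l^{-1}\partial^\perp$. Each costs at most $CL/\lambda$ on $\Psi'$, and at most $CLs_l/u_l\le CL/\lambda$ on $\Theta_l$. The Leibniz rule gives
$$
\|\mathcal L^j\Psi\|_\infty,\ \|\mathcal L_\theta^j\Psi_\theta\|_\infty\le C(CL^{-4})^j\qquad(j\le L).
$$
In particular, $|\omega_\theta|\le C$.

Heat semigroups contract $L^1$. Taylor's formula for $t\mapsto e^{t\mathcal L}\Psi$ about $t=0$, and for $t\mapsto e^{t\mathcal L_\theta}\Psi_\theta$ about $t=1$, gives
$$
\|e^{\mathcal L}\Psi-\Psi'\|_1\le\|\mathcal L^L\Psi\|_1,\qquad\|e^{\mathcal L_\theta}\omega_\theta-\Psi_\theta\|_1\le\|\mathcal L_\theta^L\Psi_\theta\|_1 .
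$$
Both right sides are negligible, since $\operatorname{supp}\Psi$ has volume at most $K^C$. Thus $e^{\mathcal L}\Psi-S\,\mathbb E_\theta e^{\mathcal L_\theta}\omega_\theta$ is negligible in $L^1$. Integrating against $\mathcal W$ and using (D1) proves the lemma. ∎

## Appendix E: Averages over Frames

We prove Lemma 4. A single-mode operator averaged over all phase rotations is diagonal in the Fock basis, so its norm is determined by number states.

**Two Single-Mode Estimates.** Let $z$ be a single-mode sample from $Q_\theta$, with squeezing $s\ge1$. The marginal law of $z^\parallel$ is that of $\hat X_\theta/\sqrt2$ plus independent normal noise of variance $s^2/4$. The marginal law of $z^\perp$ is that of $\hat X_{\theta+\pi/2}/\sqrt2$ plus noise of variance $1/(4s^2)$.

A unit vector $\varphi$ with at most $n$ photons obeys $\|(\hat X_\phi/\sqrt2)^L\varphi\|\le(n+L)^{L/2}$. Markov's inequality and the normal tail bound show that, for all states with at most $n$ photons and uniformly in $n$,
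$$
\Pr\big(|z|>3\sqrt n+5s\sqrt L\big)\ \text{ is negligible.} \tag{E1}
$$

For the Hermite function $\varphi_n$, the quantity $\varphi_n'^2+(2n+1-x^2)\varphi_n^2$ has derivative $-2x\varphi_n^2$. It is therefore maximal at $0$, where it is at most $C\sqrt n$ for $n\ge1$. So $\varphi_n(x)^2\le C/\sqrt n$ for $x^2\le n$. For the number state $|n\rangle$ with $n\ge L$, and every $b>0$, this gives
$$
\Pr(|z^\perp|\le b)\le Cb/\sqrt n+2e^{-L/8}. \tag{E2}
$$
Indeed, we may assume $b\le\sqrt n/4$, and the noise exceeds $\sqrt n/4$ in modulus with probability at most $2e^{-n/8}$.

**Average Noise Mass.** Enlarge $\{|\alpha|\le2r\}$ to the product of the discs $|\alpha_l|\le2r$. The second quantity in Lemma 4 is then at most $\operatorname{Tr}(\tau\bigotimes_l\mathsf F_l)$, where
$$
\mathsf F_l=\mathbb E_\theta\int\operatorname{vol}\{\alpha_l:|\alpha_l|\le2r,\ \tilde z_l-\tilde\alpha_l\in\mathcal C_l\}\,|z_l;\theta_l\rangle\langle z_l;\theta_l|\,dz_l .
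$$
It suffices to show that $\langle n|\mathsf F_l|n\rangle\le Cr^2/s_l^2$ for all $n$. This is immediate for a short mode.

For a long mode, put $d_n=3\sqrt n+r$ and $b=7d_n/s_l^2$. Since $\lambda s_l\le r$, (E1) lets us assume $|z_l|\le d_n$. The condition $\tilde z_l-\tilde\alpha_l\in\mathcal C_l$ then forces
$$
|z_l^\perp-\alpha_l^\perp|\le(\lambda s_l+2d_n+4r)/s_l^2\le b .
$$
The volume is thus at most $Cr\min\{r,b\}$, and it vanishes unless $|z_l^\perp|\le2r+b$. Up to a negligible term, this event has probability at most $C(r+b)/d_n$. The bound is trivial if $\sqrt n\le r$ and follows from (E2) otherwise. Since
$$
r\min\{r,b\}\,\frac{r+b}{d_n}\le\frac{2r^2b}{d_n}=\frac{14r^2}{s_l^2},
$$
the claim follows.

**Probability of an Active Trial.** Write $\Pr(\mathrm{active})=\operatorname{Tr}(\tau^{\otimes2}\mathsf F)$ with $0\le\mathsf F\le1$. We first show that $\|\mathsf F\|\le C/S$.

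Recall that $\alpha-z\in\mathcal O_\theta$ and $u_l\ge\lambda s_l$. In an active trial, each long mode therefore satisfies
$$
|\beta_l-z_l|\ge u_l/3,\qquad|(\beta_l-z_l)^\perp|\le u_l/s_l^2. \tag{E3}
$$
A balanced beam splitter maps $|z;\theta\rangle|\beta;\theta\rangle$ to $|(\beta+z)/\sqrt2;\theta\rangle\,|(\beta-z)/\sqrt2;\theta\rangle$. So $(\beta_l-z_l)/\sqrt2$ is a $Q_\theta$-sample of the difference mode.

The angles $\theta_l$ are independent. Hence $\mathsf F$ is dominated by a tensor product of rotation-invariant operators on the long difference modes, one for each event (E3). On $|n\rangle$ with $\sqrt n\le u_l/20$, this event has negligible probability by (E1). For larger $n$, its probability is at most $C/s_l^2$ by (E2). This proves $\|\mathsf F\|\le C/S$.

It remains to use the energy bound. Let $\Pi_1$ project the first copy onto $\hat N>cr^2$, with $\Pi_1=1$ if $r=\lambda$. Define $\Pi_2$ on the second copy in the same way, using $R$.

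If $r>\lambda$, an active trial has $|\alpha|\ge r/2$, and so $|z|\ge r/3$. For small $c$, (E1) applied to each mode shows that this has negligible probability on the range of $1-\Pi_1$. The same argument applies to $\beta$ and $\Pi_2$. Thus $\|\mathsf F^{1/2}(1-\Pi_1\Pi_2)\|$ is negligible. Up to a negligible term, Markov's inequality for $\hat N$ now gives
$$
\Pr(\mathrm{active})\le2\|\mathsf F\|\operatorname{Tr}(\tau\Pi_1)\operatorname{Tr}(\tau\Pi_2)\lesssim\frac1S\min\Big\{1,\frac{\bar E}{r^2}\Big\}\min\Big\{1,\frac{\bar E}{R^2}\Big\}\le\frac wS .
$$
The negligible term is absorbed because $w/S\ge K^{-C}$. ∎
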